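# Teaching by Winning: Learning Games on Random Boards from Masters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Ott, Sharma and Stephan proved that no learner copes with all computably winnable games, even when it watches the most helpful master. We show that the answer changes for typical instances of finite games, when cost is measured in queries. The rules are any procedure that reads $q$ cells of a huge, uniformly random board. A master is any $\ell$-bit program that reads $q$ cells per play and happens to win on this board. The pupil has unlimited computing time and must learn to win against most disturbances. We prove three results, each for all but an exponentially small fraction of the boards.

First, a master that cannot obtain a second winning play by misreading one cell teaches the pupil in polynomially many lessons and queries, whether it wants to or not. Second, every master can be converted into one that teaches at polynomial cost and shows only won plays, provided it is told the disturbance before each lesson. Third, in games with a fixed number of rounds and openly shown disturbances, two cooperating masters teach at polynomial cost without such foresight, and with high probability they win all their lessons.

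As an application, consider stateless signature schemes with deterministic verification in the random oracle model. In every such scheme the signer can pass on the ability to sign, through valid signatures, to an observer who makes polynomially many queries. No such scheme that is secure against these observers has even computationally unique signatures.

## 1 Introduction

An apprentice cannot look inside an expert's head and has to make do with the expert's performance. Behavioral cloning [2] builds controllers in this way. Case, Ott, Sharma and Stephan [7] gave it a theory, based on the game learning model of Kummer and Ott [16]. Their learner knows the rules of a game and watches a *master*, a player who wins. They distinguish *arbitrary* masters, which may be as opaque as they like, from *selected* masters, which are chosen to be instructive.

The broadest question in this theory is whether everything that can be won can also be taught. The answer in [7] is negative, for one selected master (Theorem 2.4 there) and for any fixed number of them (Corollary 3.8). The games in the basic counterexample are built by diagonalization. Each has a single winning strategy, so there is nothing to select. At the other extreme, two selected masters suffice if there are infinitely many computable winning strategies (Theorem 3.9), because the choice of masters can then carry a message.

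We prove that on typical instances, in a model that counts queries, the lack of choice is no obstacle. A master that has a choice can use it to teach. *A master that has none cannot avoid teaching.*

The second half of this dichotomy is our main result, Theorem 2.5 in Section 2. It holds for any number of rounds and allows hidden information. Its pupil uses no code and knows nothing about the master's program except bounds on its length and on its queries.

Section 3 derives two teaching theorems. Theorem 3.1 covers all our games and uses one selected master, which is told the disturbance in advance. Theorem 3.2 uses two masters without foresight, in games whose disturbances are shown openly. Its cost is polynomial for every fixed number of rounds. Section 4 applies the results to digital signatures and shows which of the assumptions cannot be dropped.

### 1.1 The Games

Think of a furnace whose response to each combination of state, control and disturbance is listed in an enormous table. A controller may look up a few entries while it works. A referee looks up a few entries to decide whether the run stayed within its limits. We call the table the *board* and its bits the *cells*.

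The referee may be any procedure that reads few cells. The board is drawn uniformly once and then stays fixed. Everybody may read it, and each cell read costs one query. In each play a fresh disturbance is drawn from a known distribution.

The promise in [7] is that some program wins. Ours is that some *short* program wins while reading few cells. This program may depend on the entire board, and finding it may have taken exponentially many queries. As in inductive inference, the pupil's own computation is free.

The teacher must win its lessons. Without this requirement it could throw one game and spell out its program in the moves.

### 1.2 The Power of a Selected Master

Suppose that the board holds an $\ell$-bit word for each of $2^\ell$ combinations, and that the player wins by naming a combination whose word is zero. On most boards some combination wins. A pupil on its own needs exponentially many queries to find one, whereas one lesson settles the matter.

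In general it is not so easy. Occam's razor suggests looking for a short program that reproduces the lessons. But different programs read different cells, so this search may take $2^\ell$ queries. The difficulty is real: the owner of a secure signing key wins the game of signing random messages, and nobody learns anything useful by watching.

Such a master bases its moves on cells that the referee never inspects. Our key lemma concerns masters that have no alternative winning plays close at hand. It says that their lessons typically carry only a bounded amount of information about the uninspected cells, *however many lessons there are*. Meanwhile each further lesson exposes more of the cells that the referee is likely to inspect. In the end the pupil can invent values for the master's private cells without being found out.

The closest earlier results are black-box separations in cryptography. Brakerski, Goldwasser, Rothblum and Vaikuntanathan [6] separated verifiable random functions from one-way permutations, and Fiore and Schröder [9] separated them from trapdoor permutations. These results allow several proofs of one value, but require that no public key admit proofs of two values. The principle that unique certificates lead to short decision trees goes back to Blum and Impagliazzo [5], with an approximate version due to Kahn, Saks and Smyth [15]. Guan, Riazanov and Yuan [11] combined local changes of the oracle with merely computational uniqueness to rule out verifiable delay functions in the random oracle model. We know of no earlier result that covers computationally unique signatures, or that gives a leak in every random oracle signature scheme. On the learning side, Joshi et al. [14] learn from correct demonstrations when the rules come from a class of small log-cardinality. Here the rules depend on exponentially many bits.

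Several of our tools are borrowed. Playing with invented oracle answers is a technique of Impagliazzo and Rudich [13], used against signatures by Barak and Mahmoody [3]. The audit in the proof of Theorem 2.5 is a form of presampling [8, 21]. Signalling through a choice among valid outputs is Simmons' subliminal channel [20], in the form used in [1, 4]. The new step is Lemma 2.4, which handles the case where no such choice can be found.

## 2 Learning from a Forced Master

Let $U$ be a finite set of *cells*. A *board* is an element $H\in\{0,1\}^U$, and $\mu$ is the uniform measure on boards. We write $H^u$ for $H$ with cell $u$ flipped. A *partial board* $W$ assigns values to the cells in a set $\operatorname{dom}W$, and $[W]$ is the set of boards that extend $W$. Logarithms written $\log$ are binary. None of our bounds depends on $|U|$.

**Definition 2.1** A *game* consists of a distribution $\mathcal D$ on a finite set of *disturbances* and a deterministic *referee*. Given a disturbance, the referee alternately shows observations to the player and receives moves, and finally declares the play won or lost. The sets of observations and moves are finite, and the number of rounds is bounded. The referee reads at most $q$ cells, which we call the *inspected* cells. A *play* is the sequence of the player's moves.

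A *strategy* is a deterministic procedure that answers observations with moves. It reads at most $q$ cells per play, whatever the board and the observations. Its *loss* $\operatorname{loss}_H(\sigma)$ is the probability that it loses on $H$ against a disturbance drawn from $\mathcal D$. A *mixed strategy* draws a strategy at random before the play. A *programming system* is any family of strategies $P_k$, $k\in\{0,1\}^\ell$.

We shall let a strategy misread the board. Write $y_\sigma(x;H',H)$ for the play under disturbance $x$ when $\sigma$ reads $H'$ and the referee reads $H$. The following locality property is immediate.

> **(L)** If $K$ agrees with $H$ on the cells inspected in $y_\sigma(x;H',H)$, then $y_\sigma(x;H',K)$ is the same play, with the same inspected cells and the same outcome.

An *exercise* of size $b$ is a tuple $z$ of $b$ disturbances, and $y_\sigma(z;H',H)$ is the corresponding tuple of plays. An *exercise distribution* is a distribution on such tuples whose first component has law $\mathcal D$. Only Theorem 3.2 needs $b>1$.

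**Definition 2.2** An exercise $z$ is *forced* for $\sigma$ on $H$ if

1. all plays in $y_\sigma(z;H,H)$ are won, and
2. there is no cell $u$ such that $y_\sigma(z;H^u,H)$ differs from $y_\sigma(z;H,H)$ and consists of won plays.

A forced exercise may have many other solutions. We only ask that the master does not reach one by misreading a single cell.

Our pupil remembers the cells it has seen and plays as well as possible on the assumption that all other cells are random. For a partial board $W$ let

$$e(W)=\min_\sigma\ \mathbb E_{H\in[W]}\operatorname{loss}_H(\sigma),$$

where $H$ is uniform on $[W]$. Fix a strategy $\sigma_W$ that attains the minimum. Finding it takes no queries.

*The recording pupil, with parameters $N$ and $T$:*

1. Watch the master's plays on $N$ independent random exercises. Replay them with the referee, and let $W_1=E$ consist of the inspected cells and their values.
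2. For $t=1,\dots,T$, make a *practice play* with $\sigma_{W_t}$ against a fresh random disturbance. Obtain $W_{t+1}$ by adding to $W_t$ all cells read by the strategy or the referee.
3. Output the uniform mixture of $\sigma_{W_1},\dots,\sigma_{W_T}$.

This pupil reads at most $(Nb+2T)q$ cells.

We prepare the analysis with two known inequalities. The first is the edge-isoperimetric inequality for the cube [12]. The second is a form of the satisfiability coding lemma of Paturi, Pudlák and Zane [18]. We include the short proofs.

**Lemma 2.3**

(a) *Let $\emptyset\neq A\subseteq[E]$. The average over $H\in A$ of $|\{u\notin\operatorname{dom}E: H^u\notin A\}|$ is at least $\log(\mu[E]/\mu(A))$.*

(b) *Let $G$ be the set of boards satisfying a conjunction of clauses with at most $w$ literals each. For $H\in G$ put $s(H)=|\{u:H^u\notin G\}|$. Then $\sum_{H\in G}\mu(H)\,2^{s(H)/w}\le1$.*

**Proof.** (a) Let $H$ be uniform on $A$. Its entropy $\log|A|$ is at least the sum, over $u\notin\operatorname{dom}E$, of the entropy of $H(u)$ given all other cells. That conditional entropy equals $\Pr[H^u\in A]$. Now subtract both sides from $|U\setminus\operatorname{dom}E|$.

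(b) Generate a board by visiting the cells in a uniformly random order. If the current cell occurs in a clause whose other literals are all false already, set it so as to satisfy the first such clause. Otherwise toss a coin.

Fix $H\in G$. For a given order, $H$ is generated with probability $\mu(H)2^f$, where $f$ counts the cells that need no coin along $H$. If $H^u\notin G$, then $H$ satisfies some clause only at $u$. With probability at least $1/w$, the cell $u$ comes last among the cells of this clause. Hence $\mathbb Ef\ge s(H)/w$. By convexity, $H$ is generated with probability at least $\mu(H)2^{s(H)/w}$. These probabilities sum to at most 1. □

The next lemma is the heart of the paper. Its bound does not involve $N$.

**Lemma 2.4** *Fix a strategy $\sigma$ and exercises $z_1,\dots,z_N$ of size $b$, and put $w=4b^2q^2$. Let $G$ be the set of boards on which every $z_i$ is forced for $\sigma$. Put two boards of $G$ in the same class if they give the same plays $y_\sigma(z_i;H,H)$ for all $i$ and the same partial board of inspected cells. Let $E_A$ be this partial board for the class $A$. Then, for every $c>0$, the classes with*

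$$\mu[E_A]>2^{wc}\mu(A)$$

*have total measure at most $2^{-c}$.*

**Proof.** Whether $z_i$ is forced can be decided by reading at most $w$ cells. Condition 1 takes $2bq$ cells. In condition 2, only the at most $bq$ cells that $\sigma$ has just read can change a play, and trying one of them takes at most $2bq$ cells. Each rejecting path of this decision tree is excluded by one clause with at most $w$ literals. So Lemma 2.3(b) applies to $G$.

We claim that

$$H\in A,\quad u\notin\operatorname{dom}E_A,\quad H^u\in G\qquad\Longrightarrow\qquad H^u\in A.\tag{1}$$

Let $y_i=y_\sigma(z_i;H,H)$. Since $u$ is not inspected, (L) gives $y_\sigma(z_i;H,H^u)=y_i$, and these plays are won on $H^u$. They are the plays that $\sigma$ produces on the board $H^u$ when it misreads $u$. As $z_i$ is forced on $H^u$, we conclude that $y_\sigma(z_i;H^u,H^u)=y_i$. By (L) the inspected cells are unchanged too. This proves (1).

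Put $d(A)=\log(\mu[E_A]/\mu(A))$. By (1), every flip outside $\operatorname{dom}E_A$ that leaves $A$ also leaves $G$. Lemma 2.3(a) therefore shows that the average of $s(H)$ over $A$ is at least $d(A)$. By convexity and Lemma 2.3(b),

$$\sum_A\mu(A)\,2^{d(A)/w}\le\sum_{H\in G}\mu(H)\,2^{s(H)/w}\le1 .$$

Markov's inequality finishes the proof. □

From now on $b,q,\ell,a$ are positive integers and $0<\varepsilon,\delta\le1/2$.

**Theorem 2.5** *There are $N$ and $T$, depending only on $b,q,\ell,a,1/\varepsilon,1/\delta$ and polynomial in them, with the following property. Put $\gamma=\delta/(8N)$. For every game, programming system and exercise distribution of size $b$, all boards $H$ outside a set of measure at most $2^{-a}$ satisfy the following for every $k$.*

*If a random exercise is forced for $P_k$ on $H$ with probability at least $1-\gamma$, then with probability at least $1-\delta$ the recording pupil, watching $P_k$, outputs a mixed strategy of loss at most $\varepsilon$ on $H$, and loses only $O(b^2q^2(\ell+a+\log(1/\delta)))$ practice plays.*

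**Proof.** Set

$$w=4b^2q^2,\qquad c=\ell+a+\lceil\log(8/\delta)\rceil,\qquad L=(w+1)c,\qquad T=\lceil 6L/\varepsilon\rceil,$$

$$J=TL,\qquad \tau=\frac{\delta}{16qJ^2},\qquad N=\Bigl\lceil\frac1\tau\ln\frac{8q}{\tau\delta}\Bigr\rceil .$$

Note that $N\ge J$. Fix $k$, and for the moment let $H$ be uniformly random.

For the analysis only, let $P_k$ make $J$ further *audit plays* on $H$ against fresh independent disturbances. Given a partial board $W$, let $F_j$ consist of the cells outside $\operatorname{dom}W$ that either party reads in audit plays $1,\dots,j-1$, together with their values. Audit play $j$ is a *mishap relative to $W$* if it is lost or if the referee inspects a cell of $F_j$.

We consider two unwanted events.

- $B_1$: some $t\le T$ has $e(W_t)>1/T$, and there is no mishap relative to the first such $W_t$.
- $B_2$: every $t\le T$ has $e(W_t)\le1/T$, and at least $L+2$ practice plays are lost.

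*Step 1: both events are unlikely if the unseen cells are uniform.* Fix any partial board $E$. Run the practice, starting from $W_1=E$, and the audit on a board drawn uniformly from $[E]$. Conditional on everything read so far, the unread cells remain uniform.

For $B_1$, stop the practice at the first $W=W_t$ with $e(W)>1/T$ and begin the audit. Condition on the history before audit play $j$. The board is then uniform on $[W\cup F_j]$. Let $\sigma$ be the strategy that runs $P_k$ but takes the values of the cells of $F_j$ from $F_j$ instead of from the board.

Draw $K$ uniformly from $[W]$, and let $K'$ be $K$ overwritten with $F_j$. Then $K'$ is uniform on $[W\cup F_j]$, and $\sigma$ reading $K$ behaves like $P_k$ reading $K'$. If the play of $P_k$ on $K'$ is not a mishap, then $\sigma$ wins on $K$, by (L). So the conditional probability of a mishap is at least

$$\mathbb E_{K\in[W]}\operatorname{loss}_K(\sigma)\ge e(W)>1/T .$$

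Hence $B_1$ has probability at most $(1-1/T)^J\le2^{-L}$.

For $B_2$, note that practice play $t$ is lost with conditional probability $e(W_t)$. Let $Z$ count the lost plays at times with $e(W_t)\le1/T$. Then $\mathbb E\,2^Z\le(1+1/T)^T<4$. So $B_2$ also has probability at most $2^{-L}$.

*Step 2: both events are unlikely after real lessons.* Fix the exercises and apply Lemma 2.4 to $P_k$. Call a class $A$ *dense* if $\mu[E_A]\le2^{wc}\mu(A)$. On a board in $A$ the pupil starts from $E_A$, and $A\subseteq[E_A]$. By Step 1,

$$\Pr[H\in A\text{ and }(B_1\text{ or }B_2)]\le2\cdot2^{-L}\mu[E_A].$$

The sum of these bounds over the dense classes is at most $2\cdot2^{wc-L}=2\cdot2^{-c}$. The other classes have total measure at most $2^{-c}$.

Let $B$ be the event that all exercises are forced and that $B_1$ or $B_2$ occurs. Averaging over the exercises gives

$$\Pr[B]\le3\cdot2^{-c}\le\tfrac{3\delta}8\,2^{-\ell-a}.$$

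So the boards with $\Pr[B\mid H]>3\delta/8$ have measure at most $2^{-\ell-a}$. The union of these sets over all $k$ is our exceptional set.

*Step 3: a fixed board.* Fix a nonexceptional $H$ and a $k$ that satisfies the hypothesis. Call a cell *frequent* if it is inspected with probability at least $\tau$ in a random play of $P_k$ on $H$. There are at most $q/\tau$ frequent cells. Each of the following five events has probability at most $\delta/8$.

1. *Some exercise is not forced.* The probability is at most $N\gamma$.
2. *Some frequent cell is missing from $E$.* The first components of the exercises are independent samples from $\mathcal D$. So the probability is at most $(q/\tau)\exp(-\tau N)$.
3. *Some audit play is lost.* The hypothesis implies $\operatorname{loss}_H(P_k)\le\gamma$. So the probability is at most $J\gamma$.
4. *Event 2 does not occur, but some audit play inspects a cell outside $\operatorname{dom}E$ that was read in an earlier audit play.* Before any audit play there are at most $2qJ$ such cells, and none of them is frequent. So the probability is at most $2qJ^2\tau$.
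5. *Fewer than $L+2$ practice plays are lost, but $\sum_t\lambda_t>\varepsilon T$, where $\lambda_t=\operatorname{loss}_H(\sigma_{W_t})$.* Let $Z_t$ indicate that practice play $t$ is lost. Given the past, $2^{-Z_t}$ has mean $1-\lambda_t/2\le\exp(-\lambda_t/2)$. Therefore $2^{-\sum Z_t}\exp(\sum\lambda_t/2)$ has mean at most 1. So the probability is at most $2^{L+2}\exp(-3L)\le2^{-c}$.

With probability at least $1-\delta$, neither $B$ nor any of these events occurs. In that case all exercises are forced, so neither $B_1$ nor $B_2$ occurs. Since every $W_t$ extends $E$, there is no mishap relative to any $W_t$. The failure of $B_1$ now gives $e(W_t)\le1/T$ for all $t$. The failure of $B_2$ shows that at most $L+1$ practice plays are lost. The failure of event 5 shows that the output has loss $\frac1T\sum_t\lambda_t\le\varepsilon$. □

In particular, uniqueness of the winning play now works in the pupil's favor, and no selection is needed.

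**Corollary 2.6** *Let $b=1$, and let $H$ be a nonexceptional board on which no disturbance admits two won plays. Then the conclusion of Theorem 2.5 holds for every $P_k$ with $\operatorname{loss}_H(P_k)\le\gamma$.*

**Proof.** On such a board, every disturbance against which $P_k$ wins is forced. □

## 3 Learning from One or Two Selected Masters

We now drop the hypothesis that the master is forced. Put $S=q\ell a/(\varepsilon\delta)$. In this section the pupil knows the programming system. It forms two candidates: a program decoded from the lessons, and the output of the recording pupil.

It then makes a *final comparison*. It estimates both losses to within $\varepsilon/3$ from $O(\varepsilon^{-2}\log(1/\delta))$ simulated plays and keeps the candidate with the smaller estimate. If one candidate has loss at most $\varepsilon/3$, the result has loss at most $\varepsilon$, except with probability $\delta/4$.

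In both proofs below, $N$, $T$, $\gamma$ and the exceptional set come from Theorem 2.5, applied with $\varepsilon/3$ and $\delta/4$.

**Theorem 3.1** *There is $\eta\ge S^{-O(1)}$ such that every game and programming system have a pupil, and for each $k$ a teacher, with the following properties.*

(a) *In each lesson the teacher is given a random disturbance and a public random label. It reads at most $4q^2$ cells and returns a play. This play is won whenever the play of $P_k$ is won.*

(b) *On all boards $H$ outside a set of measure at most $2^{-a}$, and for every $k$ with $\operatorname{loss}_H(P_k)\le\eta$, the pupil outputs a mixed strategy of loss at most $\varepsilon$ with probability at least $1-\delta$. It uses $S^{O(1)}$ lessons and queries.*

**Proof.** Take $b=1$ and $\eta=\gamma/2$. Call a disturbance *free* if $P_k$ wins against it but it is not forced. Let $\varphi$ be the probability of a free disturbance.

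Encode plays as bit strings of a fixed length. A label is a pair $(j,g)$, where $j$ is uniform in $\{1,\dots,\ell\}$ and $g$ is an independent random affine map from these strings to $\{0,1\}$. The values of $g$ at two distinct plays are independent and uniform.

The teacher computes $y_0=y_{P_k}(x;H,H)$. If $x$ is free and $g(y_0)$ differs from the bit $k_j$, it returns the first won play $y_{P_k}(x;H^u,H)\ne y_0$, in a fixed order of the cells. Otherwise it returns $y_0$. The query count in Lemma 2.4 gives (a).

The pupil takes $n=\lceil32\ell^2\gamma^{-2}\ln(4\ell/\delta)\rceil\ge N$ lessons. It guesses each $k_j$ by a majority vote of the values $g(y)$ in the lessons with index $j$. It also runs the recording pupil on the first $N$ lessons.

*Case 1: $\varphi>\gamma/2$.* A vote is right with probability $3/4$ if the disturbance is free, and with probability $1/2$ otherwise. For a fixed $j$, score a lesson $+1$ for a right vote on $k_j$, $-1$ for a wrong one, and $0$ if it has another index. The scores are independent, with mean $\varphi/(2\ell)$. By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-n\varphi^2/(8\ell^2))\le\delta/(4\ell)$. So the pupil recovers $k$, except with probability $\delta/4$. The program $P_k$ has loss at most $\eta\le\varepsilon/3$.

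*Case 2: $\varphi\le\gamma/2$.* A disturbance is then forced with probability at least $1-\gamma$. Except with probability $N\gamma\le\delta/4$, the first $N$ lessons show the plays of $P_k$ itself. By Theorem 2.5, the recording pupil attains loss at most $\varepsilon/3$, except with total probability $\delta/2$.

In both cases the final comparison proves (b). □

Only the teacher uses foresight. The learned strategy is an ordinary one, and it reads at most $q$ cells per play. If the game has one round and shows the disturbance to the player, then the teacher needs no foresight either.

In longer games, a variation that works against one continuation may fail against another. We next let the masters test their variations before committing to them. Call a game *open with $R$ rounds* if the disturbance is a sequence $(x^1,\dots,x^R)$ and the observation in round $r$ is exactly $x^r$. The components need not be independent.

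A *double lesson* consists of two plays against the same disturbance, which the pupil supplies. The two masters may share memory and coins, but they see the disturbance only round by round. As in Theorem 3.9 of [7], the pupil looks at the place where they first disagree.

**Theorem 3.2** *There is $\eta\ge(RS)^{-O(R)}$ such that every open game with $R$ rounds and every programming system have a pupil, and for each $k$ a pair of masters, with the following property. On all boards $H$ outside a set of measure at most $2^{-a}$, and for every $k$ with $\operatorname{loss}_H(P_k)\le\eta$, with probability at least $1-\delta$*

- *both masters win every lesson, and*
- *the pupil outputs a mixed strategy of loss at most $\varepsilon$.*

*The pupil uses $(RS)^{O(R)}$ double lessons and queries. The masters read $(RS)^{O(1)}$ cells per lesson.*

**Proof.** Let $M=\lceil(RS)^C\rceil$ for a constant $C$ chosen below, and take $b=M^{R-1}$. Put

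$$\theta=\frac\delta{8\ell},\qquad\varphi_0=\frac\gamma{2Rb},\qquad n=\ell\Bigl\lceil\frac1{\varphi_0}\ln\frac{4\ell}\delta\Bigr\rceil,\qquad\eta=\min\Bigl\{\frac\gamma{2b},\ \frac\delta{8(n+Nb)}\Bigr\}.$$

Since $n$ is polynomial in $R$, $b$ and $S$, we have $\ln(8nq/\delta)=O(CR\ln(RS))$. On the other hand, $\theta M\ge(RS)^C/(8S)$. So a sufficiently large absolute constant $C$ gives

$$nq\exp(-\theta M)\le\delta/8.\tag{2}$$

Write $P$ for $P_k$ reading $H$, and $P^u$ for $P_k$ reading $H^u$. The referee always reads $H$.

Let $v$ be a disturbance prefix of length $r\ge1$. A cell $u$ is a *turn at $v$* if $P$ and $P^u$ first make different moves along $v$ in round $r$. Along one disturbance, a cell is a turn at most once. Only the at most $q$ cells read by $P$ can be turns.

The *test at $v$* draws $M$ independent completions of $v$ from $\mathcal D$ conditioned on $v$. A turn $u$ *passes* if $P^u$ wins against all of them. The test *succeeds* if some turn passes. Let $p(v)$ be its probability of success. Let $\varphi$ be the probability that at least one test succeeds when the $R$ prefixes of a random disturbance are tested independently. For each $r$, the mean of $p(v)$ over random prefixes of length $r$ is at most $\varphi$.

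*Phase 1* consists of $n$ double lessons with independent random disturbances. Both masters follow $P$. As long as fewer than $\ell$ bits have been sent, they run the test in each round. At the first success in a lesson they pick a passing turn $u$ and stop testing. One master finishes the lesson with $P$ and the other with $P^u$.

Their moves in the current round differ. They divide the roles so that the first master makes the smaller move, in a fixed order of the moves, exactly if the next bit of $k$ is 0. The pupil reads these bits from the first disagreements and pads them with zeros if necessary. This gives its first candidate.

*Phase 2* consists of $N$ independent exercises, in which the masters simply follow $P$. An exercise is the tuple of the $b$ leaves of a random tree. The root is a random prefix of length 1. Each node of length less than $R$ has $M$ children, which are independent random extensions of it by one component. Every leaf has law $\mathcal D$. The recording pupil produces the second candidate.

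We first check that the lessons are won. Some play of $P$ is lost with probability at most $(n+Nb)\eta\le\delta/8$. Call a turn $u$ at $v$ *risky* if $P^u$ loses against a random completion of $v$ with probability greater than $\theta$. A risky turn passes with probability at most $\exp(-\theta M)$. By (2), no risky turn is ever used, except with probability $\delta/8$. At most $\ell$ turns are used, and given $v$, the actual continuation is independent of the tests. So the probability of losing after a turn that is not risky is at most $\ell\theta=\delta/8$.

It remains to show that one candidate is good.

*Case 1: $\varphi>\varphi_0$.* Divide Phase 1 into $\ell$ blocks of equal length. Unless all bits have already been sent, a block sends at least one bit, except with probability $\delta/(4\ell)$. So the pupil receives $k$, except with probability $\delta/4$. The program $P_k$ has loss at most $\eta\le\varepsilon/3$.

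*Case 2: $\varphi\le\varphi_0$.* Suppose that $P$ wins at all leaves of a tree and that the tree is not forced. Then some $P^u$ wins at all leaves and differs from $P$ at one of them. Hence $u$ is a turn at some node $v$, and $P^u$ wins at every leaf below $v$.

Fix the position of this node in the tree and condition on its value $v$. If it is an inner node, take the first leaf below each of its $M$ children. These leaves are $M$ independent completions of $v$, so the event just described has probability at most $p(v)$. The same bound holds at a leaf, whose only completion is itself.

There are at most $Rb$ nodes. An exercise therefore fails to be forced with probability at most $b\eta+Rb\varphi\le\gamma$. By Theorem 2.5, the second candidate has loss at most $\varepsilon/3$, except with probability $\delta/4$.

Including the final comparison, the total probability of failure is at most $3\delta/8+\delta/4+\delta/4<\delta$. The masters' tests read $O(RMq^2)$ cells per lesson. □

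## 4 Master Learning versus Forging

A signer is a master that intends not to teach. Our theorems limit what it can achieve with a random oracle alone.

By a *scheme* we mean a stateless signature scheme (Gen, Sign, Ver) for $\lambda$-bit messages, whose algorithms run in polynomial time with a random oracle. We assume that Ver is deterministic, and that the honest signature of a random message is rejected with negligible probability. As in [3, 13], a *forger* makes polynomially many oracle queries and has unlimited computing time.

The scheme is *computationally unique* if no polynomial-time oracle algorithm, given an honestly generated public and secret key, finds two valid signatures of one message with nonnegligible probability.

**Theorem 4.1** *Let a scheme and a positive polynomial $p$ be given.*

(a) *There are a forger and a stateless polynomial-time signer $\mathrm{Sign}^*$, which uses the key pair and a public random seed, with the following properties. $\mathrm{Sign}^*$ produces a valid signature whenever Sign does so with the same coins. Given the public key, the seed, and signatures by $\mathrm{Sign}^*$ on polynomially many random messages, the forger signs a new random message with probability at least $1-1/p(\lambda)-\mathrm{negl}(\lambda)$.*

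(b) *If the scheme is computationally unique, a forger achieves the same by watching the unmodified signer.*

**Proof.** The cells are the oracle's output bits on all inputs up to the running time of the scheme. Clock the algorithms so that they read at most $q=\mathrm{poly}(\lambda)$ cells on every input and oracle. Pad the secret keys to a common length $\ell$ that is a power of two, and the public keys to a common length $\ell'$.

Each public key defines a one-round open game. The disturbance is a random message together with coins for Sign. The move is a signature, and the referee runs Ver, ignoring the coins. The program $P_k$ runs Sign with secret key $k$.

Take $a=\ell'+\lambda$ and $\varepsilon=\delta=1/(2\lceil p(\lambda)\rceil)$. The union of the exceptional sets over all public keys has measure at most $2^{-\lambda}$. Outside this union our theorems hold for all key pairs, so it does not matter how the keys depend on the oracle. By Markov's inequality, the honest signer has loss at most $\eta=1/\mathrm{poly}(\lambda)$, except with negligible probability over the oracle and the keys.

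For (a), let $\mathrm{Sign}^*$ be the teacher of Theorem 3.1. It runs Sign and Ver at most $q+1$ times each. It computes the label from the message by an $n$-wise independent function, whose description is the seed. The $n$ messages are distinct except with negligible probability, and then the labels are independent and uniform.

The pupil needs only the messages, signatures and labels of the lessons, since the referee ignores the signer's coins. The forger runs the pupil and applies the learned strategy to a fresh message, with coins of its own. That message is new except with negligible probability. The signature is valid with probability at least $1-\varepsilon-\delta-\mathrm{negl}(\lambda)$.

For (b), note that on a free disturbance the teacher's polynomial-time search yields two valid signatures of one message. So the mean of $\varphi$ over the oracle and the keys is negligible. By Markov's inequality, $\varphi\le\gamma/2$ except with negligible probability. Since $\eta=\gamma/2$, Theorem 2.5 then applies to the unmodified signer. □

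A random oracle provides functions that are one-way and collision resistant against all adversaries with polynomially many queries. By the standard argument [13, 19], part (b) therefore excludes fully black-box constructions of unforgeable, computationally unique schemes of the above kind from these primitives.

Signatures also show that the selection of the master cannot be dropped from Section 3. Stateless tree-based schemes [10, Section 6.4], instantiated with a random oracle, resist all forgers. Their honest signers are masters from which no pupil learns at polynomial cost, whereas the masters of Theorem 4.1(a) teach the same games. This parallels the separation of selected from arbitrary masters in [7].

Nor should one expect polynomial-time pupils in general. Unique signatures exist without any oracle under number-theoretic assumptions [17], and they leave a teacher no choice.

Finally, some boards must be excluded. The following simple result is the counterpart in our model of Theorem 2.4 of [7].

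**Theorem 4.2** *There are a one-round open game and a programming system, with $q=\ell$, that have the following property. Take any pupil that uses at most $t$ queries and won plays in total, on disturbances that are random or of its own choice. Then there is a board on which some $P_k$ always wins, but the pupil's strategy wins with expected probability at most $(2t+2\ell+1)2^{-\ell}$.*

**Proof.** Disturbances $x$ and moves $y$ are $\ell$-bit strings, and $x$ is uniform. The board holds a bit $V(x,y)$ for each pair, which decides the play. It also holds $\ell$-bit words $Q(k,x)$, and $P_k$ answers $x$ with $Q(k,x)$.

Choose a function $f$, a table $Q'$ and an index $k^*$, uniformly and independently. Let $V(x,y)=1$ exactly if $y=f(x)$. Let $Q$ be $Q'$ with row $k^*$ replaced by $f$. Then $P_{k^*}$ always wins, and the only won play against $x$ is $f(x)$.

Run the pupil, followed by one play of its strategy. If $Q'$ is used in place of $Q$, this run is independent of $k^*$. So it reads row $k^*$ with probability at most $(t+\ell)2^{-\ell}$, and until it does, the two runs agree.

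In the run with $Q'$, the final disturbance $x$ has occurred in a lesson or in an earlier query to $V$ with probability at most $t2^{-\ell}$. Otherwise $f(x)$ is still uniform, and the strategy has at most $\ell+1$ guesses at it. Adding these probabilities gives the bound on average, and hence for some board. □

## 5 Future Work

The cost in Theorem 3.2 is exponential in the number of rounds, while Theorems 2.5 and 3.1 do not depend on that number. Can masters without foresight teach long games at polynomial cost? Can one such master replace two, if the pupil is not allowed to repeat disturbances?

The recording pupil needs no agreement with its master, but our selected masters use a code when they have a choice. It would be interesting to know whether a master can always teach the recording pupil directly, just by varying its play enough.

Corollary 2.6 allows one won play per disturbance. We do not know whether every short master still teaches when there are polynomially many. The cryptographic form of this question asks how much freedom a secure signer must have. Theorem 4.1(b) also leaves open the case of verifiable random functions whose values are computationally unique but whose proofs are not.
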